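# On the value of history for controlling Markov decision processes: an equivalence with one-way functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent policies are widely believed to outperform memoryless ones under function approximation, even in a fully observed Markov decision process (MDP). We characterise when this is true. In MDPs with polynomial-size simulators, a polynomial-size history-based policy can beat all polynomial-size memoryless policies if and only if one-way functions exist. If they exist, the advantage can be total, it occurs in linear systems with Gaussian noise, and the memory required can exceed the size of the state by any polynomial factor. The corresponding equivalence also holds for polynomial-time reinforcement learning algorithms in an unknown MDP. Without any complexity assumption, we show that $m$ bits of memory can be removed at a cost in size of $2^m$ times a polynomial, and that in an MDP of rank $d$ any amount of memory can be removed at a cost of $d$ times a polynomial.

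## 1 Introduction

Reinforcement learning (RL) algorithms for large problems represent their policies by function approximators of limited size. When the environment is an MDP, the current state is a sufficient statistic, so a feed-forward network seems to be all that is needed. Practitioners nevertheless often find that recurrent networks do better. The usual explanation is that an approximator cannot use everything in the state, and so faces a partially observable MDP (POMDP).

Patil, Mahajan and Precup [1] set out to give this belief a theory. They bounded the loss of a history-based policy in terms of an approximate information state (AIS) [2], and reported gains on continuous control tasks. Their bounds compare a history-based policy with the optimal policy. They leave open whether it can beat the best memoryless approximator.

In this paper we settle that question, up to polynomial factors in size and running time.

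1. History gives an advantage in some efficiently simulable MDP if and only if one-way functions exist. In that case an agent may need memory proportional to the horizon, although the state is much shorter (Theorem 1).
2. The advantage needs no complicated dynamics. It occurs in linear systems with Gaussian noise and shallow ReLU rewards (Theorem 2).
3. Unconditionally, history gives no such advantage if the memory is logarithmic or if the transitions have polynomial rank (Theorem 3).
4. The equivalence extends to learning algorithms. There the usual explanation holds literally: every finite POMDP is induced by some fully observed learning problem (Theorem 4).

Section 2 fixes the model and gives a motivating example. Section 3 states the results on representing policies, and Section 4 those on learning them. Section 5 discusses related work and Section 6 concludes. The proofs are in the appendix.

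## 2 Background and Motivation

Consider an MDP $\mathcal M$ with horizon $H$, transition kernels $P_t$ and rewards $r_t(s,a)\ge0$. States and actions are bit strings, and the rewards along any feasible trajectory sum to at most 1. A state is *reachable* at time $t$ if some policy visits it then with positive probability. The value of a policy is
$$J(\pi)=\mathbb E^\pi\Big[\sum_{t=1}^H r_t(S_t,A_t)\Big].$$
Appendix E treats discounted problems and stationary policies. We write $\mathrm{TV}$ for total variation distance, normalised to lie in $[0,1]$.

A *simulator* consists of Boolean circuits, with access to fair coins, that sample $S_1$, sample from $P_t(\cdot\mid s,a)$ and compute $r_t(s,a)$. Let $|\mathcal M|$ be $H$ plus their total size. A *history-based policy with $m$ bits of memory* is a sequence of such circuits
$$(Z_t,A_t)=\pi_t(Z_{t-1},S_t),\qquad Z_t\in\{0,1\}^m,\quad Z_0=0,$$
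with fresh coins at each step. Its size $|\pi|$ is the total number of wires. The policy is *memoryless* if $m=0$. A memoryless policy still sees the whole state and the time.

At finite precision, this model covers recurrent networks, stacked frames, attention over the past and the recursively updatable abstractions of [1]. Memoryless policies correspond to feed-forward networks, up to a polynomial change in size.

Why measure a policy by its size? The alternative is to measure what its features predict. In [1], a feature $Z_t$ of the history is an $(\varepsilon,\delta)$-AIS for a metric $d$ if there are $\hat r$ and $\hat P$ such that, for all feasible histories and all actions,
$$|r_t(S_t,a)-\hat r_t(Z_t,a)|\le\varepsilon,\qquad d\big(P_t(\cdot\mid S_t,a),\hat P_t(\cdot\mid Z_t,a)\big)\le\delta. \tag{1}$$

**Proposition 1.** *If a history-based feature satisfies (1), then so does a memoryless feature $\phi_t(S_t)$, with the same feature space and the same $\hat r,\hat P,\varepsilon,\delta$.*

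*Proof.* For each reachable $s$, fix a feasible history that ends in $s$ at time $t$, and let $\phi_t(s)$ be its feature. Apply (1) to that history. ∎

So the number of feature values and the errors $\varepsilon,\delta$ cannot reveal a benefit of history. What Proposition 1 does not preserve is the cost of computing the feature.

The following toy MDP shows that this cost matters. Fix an easily computed $f:\{0,1\}^n\to\{0,1\}^n$. The first state is a uniform string $x$, and the second is $f(x)$. The agent then takes $n$ binary actions, which are appended to the state and form a string $x'$. It receives reward 1 if $f(x')=f(x)$.

A policy that stores $x$ has value 1. An optimal memoryless policy also exists. But chaining the circuits of a memoryless policy $\mu$ gives a circuit of size $O(|\mu|)$ that inverts $f$ with probability $J(\mu)$. The situation is that of a scrambled puzzle: the position determines a solution, but it is easier to have watched the scrambling. We show next that every superpolynomial advantage of history comes from a difficulty of this kind.

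## 3 Size bounds for policies with and without history

### 3.1 One-way functions

All families below are indexed by $n$. A quantity is *negligible* if it is $n^{-\omega(1)}$. A family of MDPs is *efficient* if $|\mathcal M_n|$ is polynomially bounded. We write $U$ for a uniform input.

**Definition 1.** A polynomial-size family of circuits $f_n$ is *one-way* if every polynomial-size family of circuits, given $f_n(U)$, finds a preimage with negligible probability. A *uniform* one-way function is defined in the same way, with polynomial-time algorithms in place of circuit families.

We use three classical results. Their proofs are black-box reductions, so they apply to circuit families as well as to algorithms.

- **(F1) Sampling preimages** [4]. Suppose one-way functions do not exist. For every polynomial-size family $g_n$ and every inverse polynomial $\eta$, there is a randomised polynomial-size family $\mathrm{Inv}_n$ such that, for infinitely many $n$, the laws of $(U,g_n(U))$ and $(\mathrm{Inv}_n(g_n(U)),g_n(U))$ are within $\eta(n)$ in total variation. The same holds for polynomial-time algorithms if uniform one-way functions do not exist.
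- **(F2) Universal one-way hashing** [5, 6]. If one-way functions exist, there are functions $h_k:\{0,1\}^{2n}\to\{0,1\}^n$, with key sampling and evaluation of polynomial size, that have the following property. A polynomial-size adversary that chooses $w$ and then receives a random key $k$ finds $w'\ne w$ with $h_k(w')=h_k(w)$ with negligible probability.
- **(F3) Pseudorandom functions** [7, 8]. If uniform one-way functions exist, there are polynomial-time functions $\psi_\theta:\{0,1\}^n\to\{0,1\}^n$ that have the following property. For uniform $\theta\in\{0,1\}^n$, every polynomial-time oracle algorithm has negligible advantage in distinguishing $\psi_\theta$ from a uniformly random function.

### 3.2 When history helps

**Theorem 1.** *The following are equivalent.*

*(i) One-way functions exist.*

*(ii) There are an efficient family of MDPs, polynomial-size history-based policies $\pi_n$ and a polynomial $p$ such that every polynomial-size family of memoryless policies $\mu_n$ satisfies $J(\pi_n)\ge J(\mu_n)+1/p(n)$ for all large $n$.*

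*(iii) There is a polynomial $q$ such that, for every $c\ge1$, some efficient family of MDPs has two actions, horizon $H\ge n^c$, states of at most $q(n)$ bits for large $n$, and the following two properties. A polynomial-size policy with $H/2$ bits of memory has value 1. Every polynomial-size policy with at most $H/2-2n$ bits of memory has negligible value.*

The proof is in Appendix A.

Three consequences are worth noting. First, there is no middle case: an inverse-polynomial advantage in one family implies a total advantage in another. Second, a sufficient statistic need not suffice for a bounded agent. In (iii) the state is an exact information state of $q(n)$ bits, yet a usable summary of the history must be longer by an arbitrary polynomial factor. Third, the hardness assumption is unavoidable. A proof of (ii) for any efficient family of control problems would produce a one-way function, and hence prove $\mathsf P\ne\mathsf{NP}$.

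In the toy MDP and in (iii), the hard function sits in the dynamics. The next result shows that the dynamics can be elementary. Here a policy reads real states clipped and rounded down to polynomially many binary digits, with the polynomial of its choice.

**Theorem 2.** *Suppose one-way functions exist. Then there are systems*
$$S_{t+1}=FS_t+BA_t+W_t,\qquad S_1,W_1,W_2,\ldots\ \text{independent standard Gaussian vectors},$$
*of polynomial dimension and horizon $n$, in which a polynomial-size history-based policy has value $1-n^{-\omega(1)}$ and every polynomial-size memoryless policy has value at most $2/n+n^{-\omega(1)}$. The matrices $F,B$ have entries in $\{0,1\}$, and $F$ is nilpotent. Each reward is computed by a network with two ReLU layers, polynomial size and polynomially bounded weights.*

The proof is in Appendix B.

### 3.3 When history can be removed

We now give conditions under which history can be removed whether or not one-way functions exist. The relevant quantity is the pushforward concentrability coefficient of [11], with an allowance for error.

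**Definition 2.** An MDP is *$(\kappa,\delta)$-narrow* if for each $t<H$ there is a kernel $\tilde P_t$ with
$$\max_{s,a}\mathrm{TV}\big(P_t(\cdot\mid s,a),\tilde P_t(\cdot\mid s,a)\big)\le\delta,\qquad \sum_{s'}\max_{s,a}\tilde P_t(s'\mid s,a)\le\kappa,$$
where $s$ ranges over the states reachable at time $t$.

**Theorem 3.** *Let $\pi$ be a policy with $m$ bits of memory in $\mathcal M$, and let $\varepsilon\in(0,1)$. Suppose either that $\mathcal M$ is $(\kappa,\delta)$-narrow, or that $\mathcal M$ is arbitrary and $(\kappa,\delta)=(2^m,0)$. Then there is a memoryless policy $\mu$ with*
$$|\mu|\le\kappa\cdot\mathrm{poly}(|\mathcal M|,|\pi|,1/\varepsilon),\qquad J(\mu)\ge J(\pi)-\varepsilon-2H\delta .$$

The proof is in Appendix C. The policy $\mu$ does not try to reconstruct the true memory. It carries a short fixed list of memories for each step, and uses whichever performs best from the current state.

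> **Algorithm 1: step $t$ of the memoryless policy**
>
> *Input:* the state $s$. *Constants:* a list $z^1,\dots,z^K$ and an integer $N$.
>
> 1. For each $k$, simulate $\pi$ from step $t$, state $s$ and memory $z^k$, independently $N$ times.
> 2. Let $\hat z$ be the memory with the largest average return.
> 3. Compute $(z',a)=\pi_t(\hat z,s)$. Play $a$ and discard $z'$.

The simulations run $\pi$ and never $\mu$, so the size does not compound over the horizon.

**Corollary 1.** *Theorem 3 applies, for any amount of memory, in each of the following cases.*

*(a) Each matrix $[P_t(s'\mid s,a)]$ has rank at most $d$. Then $\kappa=d$ and $\delta=0$.*

*(b) There is an AIS with finite feature space $\mathcal Z$ and transition error $\delta$ in total variation. Then $\kappa=|\mathcal Z||\mathcal A|$, where $\mathcal A$ is the action set.*

*(c) Up to total variation $\delta$, the next state is a fixed quantisation of $b_t(s,a)+W$, where $b_t(s,a)\in[-R,R]^d$ and $W$ is standard Gaussian. Then $\kappa=(1+R)^d$.*

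The factorisation in (a) and the AIS in (b) need not be known or efficiently computable.

Neither main factor in the size bound can be dropped. The toy MDP has $m=n$ and is $(2^{2n},0)$-narrow. If inverting some polynomial-size $f$ with probability $1/2$ needs size $2^{\Omega(n)}$, then a positive power of $\kappa$, or of $2^m$, is necessary.

The dependence on $|\mathcal M|$ is necessary unconditionally. Take a random function $\beta:\{0,1\}^n\to\{0,1\}$. Show $(x,\beta(x))$ for uniform $x$, then show $x$, and reward the action $\beta(x)$. One bit of memory gives value 1. By Hoeffding's inequality and a union bound over circuits, for most $\beta$ a memoryless policy needs size $2^{\Omega(n)}$ to reach value $2/3$.

## 4 Reinforcement learning with and without history

A small memoryless policy may exist and still be hard to find, so learning needs its own result.

An *ensemble* is a polynomial-time algorithm that maps $1^n$ and a uniform string $\theta\in\{0,1\}^{b(n)}$, with $b$ polynomial, to a simulator for an MDP $\mathcal M_\theta$. The horizon and the lengths of states and actions depend only on $n$.

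A *learner* is a randomised polynomial-time algorithm that is given neither $\theta$ nor the simulator. It plays episodes in $\mathcal M_\theta$, observes states and rewards, and outputs a policy. Its *score* is the expected value of that policy, averaged over $\theta$ and training. A learner is *memoryless* if its output is always memoryless. Training is unrestricted, since any algorithm that updates its weights during an episode already acts on the history.

For a finite-horizon POMDP $\mathcal P$, let $J_{\rm hist}(\mathcal P)$ be the best value of a policy that uses all its observations and actions so far. Let $J_{\rm ml}(\mathcal P)$ be the best value of one that uses only the time and the current observation.

**Theorem 4.** *(a) Suppose uniform one-way functions do not exist. For every ensemble, learner and polynomial $p$, there is a memoryless learner whose score is lower by at most $1/p(n)$ for infinitely many $n$.*

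*(b) Suppose they exist. Let $\mathcal P$ be any finite POMDP with dyadic probabilities and rewards, and with $d$ hidden states. There is an ensemble of MDPs of rank at most $d$, each with an optimal memoryless policy of polynomial size, in which, up to negligible terms,*

- *the best score of a learner is $J_{\rm hist}(\mathcal P)$;*
- *the best score of a memoryless learner is $J_{\rm ml}(\mathcal P)$.*

*Consequently, uniform one-way functions exist if and only if, on some ensemble, some learner beats every memoryless learner by a fixed inverse polynomial for all large $n$.*

The proof is in Appendix D.

Part (b) gives an exact meaning to the claim that function approximation induces a POMDP. It also separates learning from representation. One bit of memory in an MDP of rank two is worth at most a polynomial factor in size, by Theorem 3. Yet it can raise the best score of a learner from $1/2$ to $1$.

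## 5 Related Work

The benefit of memory under partial observability is well understood [19, 20]. There the agent lacks information, whereas our agents see the full state. To our knowledge, no earlier work characterises when history helps a computationally bounded agent in an MDP.

### 5.1 Markov policies and information states

Derman and Strauch [3] showed that a Markov policy can reproduce the state-action marginals of any history-based policy; see [21] for a recent treatment. Lemma 1 below is the approximate form of their argument. Theorem 1 identifies when the value can be preserved at polynomial cost. The AIS framework [1, 2] bounds the loss due to discarded information, and does not account for computation.

### 5.2 Succinct policies

Succinct MDPs need not have succinct optimal policies, under standard assumptions [16, 17], and optimal policies can need much larger networks than the dynamics [18]. Liberatore [16] also considers circuits for history-dependent policies. These works concern the size of optimal policies and the complexity of finding small ones. Our question is whether a small history-based policy can always be matched by a small memoryless one.

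### 5.3 One-way functions in learning and games

Equivalences with one-way functions are known for impersonating an observed process [22], average-case learning [23] and repeated games with little randomness [24]. Like these, our converses rest on efficient inversion in the tradition of Impagliazzo and Luby [4]. The entropy argument in Theorem 4(a) is in the spirit of [22].

The tree hash in Appendix A is standard [5, 9]. Combining second-preimage resistance with a counting bound is an idea from leakage-resilient cryptography [10]. Encrypted latent states were used in [25] to separate exploration from prediction.

### 5.4 Policy switching

Algorithm 1 is a form of policy switching [12], which is closely related to generalised policy improvement [13]. Switching among all $2^m$ memories is a direct use of that idea. The new step is that, in a narrow MDP, a short random list suffices if it is redrawn at each time for the policy built so far. Lemma 2 is related to the coupling used in smoothed online learning [14].

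## 6 Conclusion and future work

In an MDP, the history adds no information to the state, but it can save computation. It saves a superpolynomial amount in some efficiently simulable MDP exactly when one-way functions exist. For representing a policy, it never does so when the transitions have polynomial rank or the memory is logarithmic.

These results are asymptotic, and the separating examples are constructed for the purpose. They do not say how much of the gain on a particular benchmark has this cause. Two questions remain open. One is whether Theorem 2 can hold with convex costs. The other is whether Theorem 4(a) holds when every training episode must also be played by a fixed memoryless policy.

# Appendix

## A Proof for Theorem 1

**Lemma 1.** *Let $\pi$ be history-based and $\mu$ memoryless. Define*
$$\rho_t(a\mid s)=\mathbb P^\pi(A_t=a\mid S_t=s),\qquad e_t=\mathbb E^\pi\,\mathrm{TV}\big(\rho_t(\cdot\mid S_t),\mu_t(\cdot\mid S_t)\big).$$
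*Then $|J(\pi)-J(\mu)|\le H\sum_t e_t$.*

*Proof.* Let $\Delta_t$ be the total variation distance between the laws of $(S_t,A_t)$ under $\pi$ and $\mu$, with $\Delta_0=0$. The laws of $S_1$ agree. For $t>1$, the law of $S_t$ is obtained from that of $(S_{t-1},A_{t-1})$ by the same kernel under both policies. So the two laws of $S_t$ are within $\Delta_{t-1}$.

Compare both joint laws with the one that draws $S_t$ under $\pi$ and then draws $A_t$ from $\mu_t$. This gives $\Delta_t\le e_t+\Delta_{t-1}$. Since $r_t\in[0,1]$ on reachable states, $|J(\pi)-J(\mu)|\le\sum_t\Delta_t\le H\sum_te_t$. ∎

**(ii) implies (i).** Suppose one-way functions do not exist, and fix $\mathcal M_n,\pi_n,p$ as in (ii). Let $u$ consist of all the coins of the simulator and of $\pi_n$ for one episode, together with $\lceil\log_2H\rceil$ further coins. The latter choose a time $T$ with $\mathbb P(T=t)\ge1/(2H)$ for each $t\le H$. Define
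$$g_n(u)=(T,S_T),\qquad \alpha(u)=A_T.$$
Both maps have polynomial size. Apply (F1) with $\eta\le1/(4H^2p)$, and set
$$\mu_t(s)=\alpha\big(\mathrm{Inv}_n(t,s)\big).$$
This is a polynomial-size memoryless policy.

Applying $\alpha$ to the first coordinate cannot increase total variation. So for infinitely many $n$, the laws of $(A_T,T,S_T)$ and $(\mu_T(S_T),T,S_T)$ are within $\eta$. Their distance is exactly $\sum_t\mathbb P(T=t)e_t$, and hence $\sum_te_t\le2H\eta$. Lemma 1 gives $J(\pi_n)-J(\mu)\le2H^2\eta\le1/(2p)$ for these $n$, which contradicts (ii).

**(i) implies (iii).** Let $D=\lceil c\log_2n\rceil$, $L=n2^D$ and $H=2L$. Draw independent keys $k=(k_1,\dots,k_D)$ as in (F2).

We hash an $L$-bit string one bit at a time, using buffers numbered $1,\dots,D+1$. Each new bit is appended to buffer 1. Whenever a buffer $i\le D$ holds a $2n$-bit string $w$, it is emptied and $h_{k_i}(w)$ is appended to buffer $i+1$. After all of $x\in\{0,1\}^L$ has been read, buffer $D+1$ holds an $n$-bit digest $\mathrm{Hash}_k(x)$ and the other buffers are empty. The evaluations of $h$ form a binary tree with fewer than $L$ nodes.

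The MDP draws the keys as part of its initial state, and has two phases.

- At time $t\le L$, the state consists of $k$, the buffers after reading $x_1,\dots,x_{t-1}$, and a fresh uniform bit $x_t$. Actions have no effect.
- At time $L+j$, for $1\le j\le L$, the state consists of $k$, the digest $y=\mathrm{Hash}_k(x)$, and the buffers after reading $x'_1,\dots,x'_{j-1}$. The action is the bit $x'_j$.

The only reward is at the last step, and equals 1 if $\mathrm{Hash}_k(x')=y$. The family is efficient. Since $D\le n$ for large $n$, the length of the state is bounded by a polynomial independent of $c$. The policy that stores $x$ and replays it uses $L=H/2$ bits and has value 1.

Now take any polynomial-size policy with $m\le L-2n$. It can be rewarded in two ways.

*Case $x'=x$.* Condition on $k$ and on the policy's coins in the second phase. These are independent of $x$. The string $x'$ is then a function of $(Z_L,y)$, so it ranges over at most $2^{m+n}$ values. Therefore $\mathbb P(x'=x)\le2^{m+n-L}\le2^{-n}$.

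*Case $x'\ne x$ with equal digests.* Among the tree nodes whose inputs differ for $x$ and $x'$, take one of highest level. Its two outputs agree, because either it is the root or its parent's two inputs agree. So this node has a collision.

Consider the following adversary for (F2). It picks a uniform node, say at level $i$, and samples $x$ and all the keys except $k_i$. The input to that node depends only on $x,k_1,\dots,k_{i-1}$, so the adversary can submit it as $w$. It then receives $k_i$, simulates the episode, and outputs the node's input for $x'$. Its success probability is at least $1/L$ times the probability of this case. That probability is therefore negligible.

**(iii) implies (ii).** A memoryless policy has $m=0\le H/2-2n$ for $n\ge2$. Take $p=2$. ∎

## B Proof for Theorem 2

By padding, take a one-way $f:\{0,1\}^\ell\to\{0,1\}^\ell$, computed by a NAND circuit with $G\ge\ell$ wires. A *transcript* is the vector $v\in\{0,1\}^G$ of wire values on some input. We write $v_{\rm in}$ and $v_{\rm out}$ for its input and output coordinates. For bits, $c=\mathrm{NAND}(a,b)$ holds exactly when $a+b+2c\in[2,3]$.

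**Dynamics.** The state has blocks $s^0,\dots,s^{n-1}\in\mathbb R^\ell$. The action is $(u,v^0,\dots,v^{n-1})$, with $u\in\mathbb R^\ell$ and $v^j\in\mathbb R^G$. The system is a noisy shift register:
$$S^0_{t+1}=W^0_t,\qquad S^1_{t+1}=u_t+W^1_t,\qquad S^j_{t+1}=S^{j-1}_t+W^j_t\quad(j\ge2).$$
For $1\le j<t$ we have $S_t^j=u_{t-j}+\xi_t^j$, where $\xi_t^j\sim\mathcal N(0,jI)$ is a sum of noise terms. Let $x_t\in\{0,1\}^\ell$ indicate the nonnegative coordinates of $S_t^0$; it is uniform. Let $\mathcal E$ be the event that all coordinates of all $S^0_t$ and $\xi_t^j$ lie in $[-n,n]$. The variances are at most $n$, so $\mathcal E$ fails with negligible probability.

**Rewards.** Put $\Lambda=4n$, $\zeta=1/(2n^3G)$ and $\eta=\zeta/(\Lambda+1)$. Let $\Phi_t$ be the sum of the following terms:

1. for $0\le j<t$, the terms $\mathrm{dist}(v^j_g,\{0,1\})$ over wires $g$, and $\mathrm{dist}(v^j_a+v^j_b+2v^j_c,[2,3])$ over gates $c=\mathrm{NAND}(a,b)$;
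2. $\mathrm{dist}(s^0_i-\Lambda v^0_{{\rm in},i},[-\Lambda,0])$ for $i\le\ell$;
3. $|u_i-\Lambda v^0_{{\rm out},i}|$ for $i\le\ell$;
4. $\mathrm{dist}(s^j_i-\Lambda v^j_{{\rm out},i},[-n,n])$ for $1\le j<t$ and $i\le\ell$.

Set $r_t=\frac1n\max(0,1-\Phi_t/\eta)$. Each term is a continuous piecewise linear function of one affine form, with at most four pieces. So $r_t$ is a network of the stated kind.

**The history-based policy.** Play $u_t=\Lambda f(x_t)$, and for $j<t$ let $v^j$ be the transcript of $x_{t-j}$. On $\mathcal E$ every term vanishes, and the total reward is 1.

**Memoryless policies.** Suppose $r_t>0$, so that every term is below $\eta$. For $j<t$, round $v^j$ to the nearest $\bar v^j\in\{0,1\}^G$. Each gate sum of $\bar v^j$ is an integer within $5\eta<1$ of $[2,3]$, so $\bar v^j$ is a transcript. Replacing $v^j$ by $\bar v^j$ leaves each of the terms 2–4 below $\zeta$.

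If no coordinate of $S_t^0$ lies in $[-\zeta,\zeta]$, term 2 forces $\bar v^0_{\rm in}=x_t$. Term 3 then gives
$$\|u_t-\Lambda f(x_t)\|_\infty\le\zeta. \tag{2}$$
Thus the probability that $r_t>0$ and (2) fails is at most $\ell\zeta$.

Fix $t<t'$. Let $\mathbb P'$ be the law of the process in which $u_t$ is replaced by $\Lambda f(x_t)$ in the transition at time $t$. When (2) holds, the two conditional laws of $S_{t+1}$ are Gaussians with identity covariance and means at distance at most $\sqrt\ell\,\zeta$. Their total variation distance is at most $\ell\zeta$. Hence
$$\mathbb P(r_t>0,\ r_{t'}>0)\le2\ell\zeta+\mathbb P'(r_{t'}>0)\le n^{-3}+\mathbb P'(r_{t'}>0). \tag{3}$$

Under $\mathbb P'$, suppose that $\mathcal E$ holds and $r_{t'}>0$. Term 4 at time $t'$, with $j=t'-t$, gives
$$\Lambda\,|f(x_t)_i-\bar v^j_{{\rm out},i}|\le2n+\zeta<\Lambda\qquad\text{for all } i.$$
So $\bar v^j_{\rm in}$ is a preimage of $f(x_t)$.

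The block $S_t^0$ is independent of the other blocks of $S_t$. Under $\mathbb P'$ it affects later steps only through $f(x_t)$, because the policy is memoryless. An inverter given $f(x_t)$ can therefore simulate the other blocks of $S_t$ and all later steps, and output $\bar v^j_{\rm in}$.

Finite precision suffices for this simulation. Sample the Gaussians to $n$ more fractional digits than the policy reads. Every state coordinate contains a fresh standard Gaussian, so it lies within the accumulated error of a rounding boundary with negligible probability. Otherwise the policy receives the same inputs as in the exact process.

It follows that $\mathbb P'(r_{t'}>0)$ is negligible. The bound is uniform in $(t,t')$, since the worst pair for each $n$ can be built into the inverter. By (3) and a union bound, two or more steps are rewarded with probability at most $1/n+n^{-\omega(1)}$. Otherwise the total reward is at most $1/n$. ∎

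## C Proofs for Theorem 3 and Corollary 1

**Lemma 2.** *Let $(Y,S)$ take finitely many values. Put $w(s)=\max_y\mathbb P(S=s\mid Y=y)$, with $y$ in the support of $Y$, and suppose $\sum_sw(s)\le\kappa$. Let $Y_1,\dots,Y_K$ be independent copies of $Y$, independent of $S$. For every function $V$ with values in $[0,1]$,*
$$\mathbb E\max_kV(Y_k,S)\ge\mathbb E\,V(Y,S)-\kappa/K.$$

*Proof.* Fix $s$ and $\lambda\in[0,1]$. Put
$$p=\mathbb P(V(Y,s)>\lambda),\qquad q=\mathbb P(V(Y,s)>\lambda,\ S=s).$$
Then $q\le\mathbb P(S=s)$ and $q\le p\,w(s)$. Using $p(1-p)^K\le1/K$, we get
$$\mathbb P\big(\max_kV(Y_k,s)>\lambda,\ S=s\big)=\mathbb P(S=s)\big(1-(1-p)^K\big)\ge q-q(1-p)^K\ge q-\frac{w(s)}K .$$
Sum over $s$ and integrate over $\lambda$. ∎

**Proof of Theorem 3.** We may assume $\kappa\le2^m$, since otherwise the second case gives a stronger conclusion. Set
$$K=\lceil2H\kappa/\varepsilon\rceil,\qquad N=\lceil8H^2\varepsilon^{-2}\ln(2K)\rceil .$$
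For reachable $s$, let $V_t(z,s)\in[0,1]$ be the expected reward from step $t$ onwards when $\pi$ is run with $Z_{t-1}=z$ and $S_t=s$. Set $V_t(z,s)=0$ for other $s$.

We choose the lists in increasing order of $t$. Let $\pi^{(t)}$ be the policy that uses Algorithm 1 at steps $1,\dots,t$, keeps the memory $z'$ computed at step $t$, and then follows $\pi$. So $\pi^{(0)}=\pi$, and $\pi^{(H)}$ acts as a memoryless policy $\mu$.

Suppose the first $t-1$ lists are fixed. Under $\pi^{(t-1)}$, let $Y$ be the memory entering step $t$, and let $S=S_t$. Let $Y_1,\dots,Y_K$ be independent copies of $Y$, independent of $S$. We claim that
$$\mathbb E\max_kV_t(Y_k,S)\ge\mathbb E\,V_t(Y,S)-\kappa/K-2\delta. \tag{4}$$

The sum $\sum_sw(s)$ is at most the number of values of $Y$. So (4) follows from Lemma 2 when $t=1$ or when $\kappa=2^m$.

In the remaining case, draw $\tilde S$ from $\tilde P_{t-1}(\cdot\mid S_{t-1},A_{t-1})$. The law of $\tilde S$ given $Y=y$ is a mixture of rows of $\tilde P_{t-1}$, so Lemma 2 applies to $(Y,\tilde S)$. The laws of $(Y,S)$ and $(Y,\tilde S)$ are within $\delta$. Replacing $\tilde S$ by $S$ thus changes each of the two expectations by at most $\delta$, which proves (4).

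By averaging, some realisation $z^1,\dots,z^K$ of $Y_1,\dots,Y_K$ satisfies (4). Take it as the list for step $t$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the largest error of the $K$ estimates in Algorithm 1 has expectation at most $\sqrt{\ln(2K)/(2N)}\le\varepsilon/(4H)$. Hence
$$\mathbb E\,V_t(\hat z,S)\ge\mathbb E\max_kV_t(z^k,S)-\varepsilon/(2H).$$

The policies $\pi^{(t)}$ and $\pi^{(t-1)}$ act identically before step $t$. From then on both follow $\pi$, starting from the memories $\hat z$ and $Y$ respectively. Therefore
$$J(\pi^{(t)})-J(\pi^{(t-1)})=\mathbb E\,V_t(\hat z,S)-\mathbb E\,V_t(Y,S)\ge-\varepsilon/H-2\delta .$$
Summing over $t$ proves the bound on the value.

The circuits of $\mu$ contain $HKN$ copies of a rollout, together with circuits for averaging and comparison. Since $\log_2\kappa\le m\le|\pi|$, their total size is $\kappa\cdot\mathrm{poly}(|\mathcal M|,|\pi|,1/\varepsilon)$. ∎

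**Proof of Corollary 1.** (a) Among the rows of $P_t$, choose a basis $p_1,\dots,p_{d'}$ of the row space with maximal volume, as in [15]. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. So every row is pointwise at most $\sum_ip_i$, which has total mass $d'\le d$.

(b) Take $\tilde P_t(\cdot\mid s,a)=\hat P_t(\cdot\mid\phi_t(s),a)$, with $\phi_t$ from Proposition 1. This kernel has at most $|\mathcal Z||\mathcal A|$ distinct rows.

(c) In one dimension, the supremum of the $\mathcal N(b,1)$ densities over $|b|\le R$ has integral $1+2R/\sqrt{2\pi}\le1+R$. The bound multiplies over coordinates, and quantisation cannot increase it. ∎

## D Proof for Theorem 4

**(a)** The new learner first runs the given learner and obtains a policy $\pi$. It picks $j$ uniformly from $\{0,\dots,N-1\}$, where $N$ is a power of two, and plays $j$ more episodes $\tau_1,\dots,\tau_j$ with $\pi$. Let $\mathcal D=(\pi,j,\tau_1,\dots,\tau_j)$.

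For the analysis, consider one further episode $\tau_{j+1}$, with states $S_t$ and actions $A_t$. Let $\bar\rho_t$ be the conditional law of $A_t$ given $(S_t,\mathcal D)$, and let $\rho_t$ be its conditional law given $(S_t,\mathcal D,\theta)$. Given $(\mathcal D,\theta)$, the episode $\tau_{j+1}$ is a fresh run of $\pi$ in $\mathcal M_\theta$. So $\rho_t$ is the rule that appears in Lemma 1.

By the chain rule for mutual information,
$$I(\theta;A_t\mid S_t,\mathcal D)\le I(\theta;\tau_{j+1}\mid\mathcal D)=\frac1N\,I(\theta;\tau_1,\dots,\tau_N\mid\pi)\le\frac bN .$$
The left side equals $\mathbb E\,\mathrm{KL}(\rho_t\Vert\bar\rho_t)$. The inequalities of Pinsker and Jensen then give
$$\mathbb E\,\mathrm{TV}(\rho_t,\bar\rho_t)\le\sqrt{b/N}. \tag{5}$$

Let $u$ consist of $\theta$, all the other coins in this experiment, and coins that choose a time $T$ as in Appendix A. The maps $g_n(u)=(\mathcal D,T,S_T)$ and $\alpha(u)=A_T$ are computable in polynomial time. Apply the uniform form of (F1) with error $\eta$. The new learner outputs circuits for
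$$\mu_t(s)=\alpha\big(\mathrm{Inv}_n(\mathcal D,t,s)\big),$$
with $\mathcal D$ built in as a constant. This policy is memoryless.

As in Appendix A, $\sum_t\mathbb E\,\mathrm{TV}(\bar\rho_t,\mu_t(\cdot\mid S_t))\le2H\eta$ for infinitely many $n$. Apply Lemma 1 for each fixed $(\mathcal D,\theta)$, take expectations, and use (5) with the triangle inequality. The score falls by at most $H^2(\sqrt{b/N}+2\eta)$. This is at most $1/p$ if $N\ge4bH^4p^2$ and $\eta\le1/(4H^2p)$.

**(b)** Let $X_t$ and $Y_t$ be the hidden state and the observation of $\mathcal P$, with $X_t$ encoded in $n$ bits. With $\psi_\theta$ from (F3), define the state of $\mathcal M_\theta$ as
$$S_t=\big(Y_t,\ \nu_t,\ \psi_\theta(\nu_t)\oplus X_t\big),$$
where $\nu_t\in\{0,1\}^n$ is fresh and uniform. For fixed $\theta$ the state determines $X_t$, so the transitions and rewards of $\mathcal P$ define an MDP. Its simulator can be built from $\theta$ in polynomial time. Its kernel factors through $X_{t+1}$, and so has rank at most $d$. The policy that decodes $X_t$ and acts optimally for the hidden chain is optimal, memoryless and of polynomial size.

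A learner attains $J_{\rm hist}(\mathcal P)$, and a memoryless learner attains $J_{\rm ml}(\mathcal P)$, by outputting a fixed policy that reads only $Y_t$. In both classes a deterministic optimum exists, by fixing the coins.

For the upper bounds, fix a learner and consider the following oracle algorithm. It simulates training and one evaluation episode of the output policy, keeping track of $X_t$ itself and calling its oracle in place of $\psi_\theta$. It accepts with probability equal to the return of the evaluation episode. With oracle $\psi_\theta$, its acceptance probability is the learner's score.

By (F3), switching to a random function changes this probability negligibly. The polynomially many strings $\nu_t$ are distinct except with negligible probability. So we may further replace the last two components of every state by independent uniform strings. In the evaluation episode these components are then just fresh coins. The output policy acts as a randomised policy for $\mathcal P$, which is memoryless if the output is. Its expected return is at most $J_{\rm hist}(\mathcal P)$, or at most $J_{\rm ml}(\mathcal P)$ in the memoryless case.

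**The equivalence.** Let $\mathcal P$ show a uniform hidden bit at step 1, show nothing at step 2, and pay 1 for naming the bit at step 2. Then $d=2$, $J_{\rm hist}=1$ and $J_{\rm ml}=1/2$. So (b) gives an advantage if uniform one-way functions exist, and (a) rules one out if they do not. ∎

## E Discounted problems

Consider a time-homogeneous MDP with discount factor $\gamma$ and rewards in $[0,1-\gamma]$. Truncation at $H=\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$ changes values by at most $\varepsilon$. The constructions above then give a memoryless policy $\mu_1,\dots,\mu_H$ that depends on time. We extend it by $\mu_t=\mu_H$ for $t>H$.

**Proposition 2.** *There is a stationary memoryless policy of size $\mathrm{poly}(|\mathcal M|,|\mu|,1/(1-\gamma),1/\varepsilon)$ whose discounted value is at least that of $\mu$ minus $\varepsilon$.*

*Proof.* Let $V_t(s)$ be the discounted value of using $\mu_t,\mu_{t+1},\dots$ from $s$, and let $\bar V=\max_{t\le H}V_t$. In state $s$, the new policy uses truncated rollouts to choose $\hat t\le H$ with $\mathbb E\,V_{\hat t}(s)\ge\bar V(s)-(1-\gamma)\varepsilon$. It then plays $\mu_{\hat t}(s)$.

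Let $\mathcal T$ be the Bellman operator of this policy. Since $V_{t+1}\le\bar V$ for every $t$, we have $\mathcal T\bar V\ge\bar V-(1-\gamma)\varepsilon$. Iterating shows that its value is at least $\bar V-\varepsilon\ge V_1-\varepsilon$. ∎

Conversely, the MDP in Theorem 1(iii) becomes time-homogeneous once the time is added to the state and an absorbing state is added at the end. Take $\gamma=1-1/H'$, where $H'$ is the least power of two that is at least $2H$, and scale the reward by $1-\gamma$. The history-based value is then at least $(1-\gamma)/2$, while memoryless values remain negligible. So the equivalence of (i) and (ii) also holds for discounted MDPs with polynomial $1/(1-\gamma)$ and stationary memoryless policies.
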